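# Convergence of the Deterministic Approximate EM Algorithm; A Short Proof by Level Crossings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Expectation Maximisation (EM) algorithm is often run with an approximate E step. Lartigue, Durrleman and Allassonnière gave a general convergence theorem for deterministic approximations, which they derived from the perturbation results of Fort and Moulines. In this paper, we prove that theorem from first principles in about one page. First, we show that a level which the likelihood crosses downwards infinitely often, even approximately, is the likelihood of a fixed point of the exact EM. Then, we obtain all three conclusions of the theorem from this one fact. Finally, we examine the hypotheses on two examples. The original statement tacitly needs every compact set to lie in one of the truncation sets: we state this condition and show that the theorem is false without it. The strict Lyapunov property used in the earlier proof is not needed.

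## 1. Introduction

The EM algorithm of Dempster, Laird and Rubin [1] maximises the likelihood of a latent variable model by alternating an expectation (E) step and a maximisation (M) step. An exact iteration never lowers the likelihood. Wu [2] combined this property with the compactness argument of Zangwill [3] to describe the limit points of the iterates. Monotonicity is lost when the E step is approximated, whether by simulation [4, 5] or by tempering [6]. For the Monte Carlo EM, Fort and Moulines [7] overcame this difficulty with a theory of perturbed iterative maps, stabilised by the re-initialisation scheme of Chen, Guo and Gao [8].

Lartigue, Durrleman and Allassonnière [9, Theorem 1] treated general deterministic approximations. Their proof first converts the error on the E step into an error on the likelihood, through a uniform continuity estimate. It then invokes two separate results of [7]: Proposition 11 for stability and Proposition 9 for convergence. Both require a Lyapunov function that increases strictly outside the fixed points. This chain of arguments is the closest earlier work, and the only proof of the theorem known to us. The expository account of Neath [10] states the convergence theorem of [7] without proof.

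The idea that a non-critical level of a Lyapunov function acts as a one-way barrier is classical. It underlies stability proofs for re-initialised algorithms [7, 8, 11] and Benaïm's result on chain transitive sets [12, Proposition 6.4]. In continuous time, Bolte, Le, Moulines and Pauwels [13, Lemma 4] use it to show that the accumulation values of an inexact subgradient flow are approximately critical. We borrow this idea, as well as Zangwill's device of passing to the limit in two consecutive iterates.

Our contribution is to combine them into one elementary statement, Proposition 2, which gives stability, convergence of the likelihood and convergence of the parameters in a few lines each. Beyond basic topology, the proof uses only the Cauchy–Schwarz inequality and the positivity of the Kullback–Leibler divergence.

One correction to the statement is unavoidable. In [9], the truncation sets are only required to be increasing compact sets that cover the parameter space. Read literally, this allows counterexamples, even with an exact E step. We therefore make the usual exhaustion condition explicit. It enters a single line of the proof, and we also record what holds without it.

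Section 2.1 states the theorem and Section 2.2 contains the complete proof. Section 3 gives two examples, on which the proof does not depend. Section 4 compares the argument with the earlier one.

## 2. Materials and Methods

### 2.1. The Stable Approximate EM and Its Convergence

#### 2.1.1. Context and Motivation

We keep the notation of [9]. The observations are fixed. The complete likelihood is $h(z;\theta)$, the observed likelihood is $g(\theta)=\int h(z;\theta)\,\mu(dz)$, and $p_\theta=h(\cdot\,;\theta)/g(\theta)$ is the conditional density of the latent variable. At step $n$, the algorithm replaces $p_\theta$ by a deterministic density $\tilde p_{\theta,n}$. All densities and integrals are relative to $\mu$.

In an exponential family with sufficient statistic $S$, the exact and approximate E steps compute

$$\bar S(\theta):=\int S\,p_\theta\,d\mu,\qquad \tilde S_n(\theta):=\int S\,\tilde p_{\theta,n}\,d\mu .$$

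The M step applies a maximiser $\hat\theta$, specified in M2(c) below. The exact and approximate updates are thus

$$T:=\hat\theta\circ\bar S,\qquad F_n:=\hat\theta\circ\tilde S_n .$$

As in [9], the definition of the algorithm presupposes that $\bar S$ and $\tilde S_n$ take their values in the domain of $\hat\theta$.

Let $K_0\subseteq K_1\subseteq\cdots$ be compact sets whose union is the parameter space $\Theta$. The *Stable Approximate EM* starts from $\theta_0\in K_0$ and $j_0=0$. At step $n$, it computes the *proposal* $\eta_n:=F_n(\theta_n)$ and sets

$$(\theta_{n+1},j_{n+1}):=\begin{cases}(\eta_n,\;j_n)&\text{if }\eta_n\in K_{j_n}\quad\text{(acceptance)},\\ (\theta_0,\;j_n+1)&\text{otherwise}\quad\text{(rejection)}.\end{cases}\tag{1}$$

We write

$$\mathcal L:=\{\theta\in\Theta: T(\theta)=\theta\},\qquad \mathcal L_c:=\{\theta\in\mathcal L: g(\theta)=c\}.$$

The symbol $Cl$ denotes closure, and $d$ is the point-to-set distance of any metric that induces the topology of $\Theta$.

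#### 2.1.2. Theorem

**Theorem 1** (Lartigue, Durrleman and Allassonnière [9]). *Define $(\theta_n,j_n)$ by (1), under the following hypotheses.*

- ***Conditions on the model.***
  - **M1.** *We have $\Theta\subseteq\mathbb R^l$, and $\mu$ is a $\sigma$-finite positive Borel measure on $\mathcal X\subseteq\mathbb R^d$. For some maps $\psi:\Theta\to\mathbb R$, $\phi:\Theta\to\mathbb R^q$ and $S:\mathcal X\to\mathcal S\subseteq\mathbb R^q$,*
  $$h(z;\theta)=\exp L(S(z);\theta),\qquad L(s;\theta):=\psi(\theta)+\langle s,\phi(\theta)\rangle .$$
  - **M2.** *(a) The maps $\psi$ and $\phi$ are continuous. (b) The map $\bar S$ is finite and continuous. (c) The map $\hat\theta:\mathcal S\to\Theta$ is continuous, and $\hat\theta(s)$ maximises $L(s;\cdot)$ for each $s\in\mathcal S$. (d) The function $g$ is positive, finite and continuous, and $\{g\ge M\}$ is compact for each $M>0$.*
  - **M3.** *Either (a) $g(\mathcal L)$ is compact, or (a′) $g(\mathcal L\cap K)$ is finite for each compact $K\subseteq\Theta$.*

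- ***Conditions on the approximation.*** *For each coordinate $u\in\{1,\dots,q\}$ and each compact $K\subseteq\Theta$, either*
$$\int S_u^2\,d\mu<\infty\quad\text{and}\quad\sup_{\theta\in K}\int(\tilde p_{\theta,n}-p_\theta)^2\,d\mu\xrightarrow[n\to\infty]{}0,\tag{2}$$
*or*
$$\sup_{\theta\in K}\int S_u^2\,p_\theta\,d\mu<\infty\quad\text{and}\quad\sup_{\theta\in K}\int\Big(\frac{\tilde p_{\theta,n}}{p_\theta}-1\Big)^2p_\theta\,d\mu\xrightarrow[n\to\infty]{}0.\tag{3}$$

- ***Exhaustion condition (K).*** *Each compact subset of $\Theta$ lies in some $K_j$.*

*Then:*

- *(i)(a) $\lim_n j_n<\infty$ and $\sup_n\|\theta_n\|<\infty$.*
- *(i)(b) There is a connected component of $g(\mathcal L)$ whose distance to $g(\theta_n)$ tends to $0$.*
- *(ii) If $g\big(\mathcal L\cap Cl(\{\theta_n\}_n)\big)$ has empty interior, then $g(\theta_n)\to g^*$ and $d(\theta_n,\mathcal L_{g^*})\to0$ for some $g^*>0$.*

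*Without (K), the iterates still remain in a compact subset of $\Theta$, and (i)(b) and (ii) hold whenever $j_n$ is bounded.*

**Remark 1.**

- The conditions on the model, the conditions on the approximation and conclusions (i) and (ii) are those of [9]. We omit the words "with probability 1", since nothing is random.
- Condition (K) is not written in [9], but Section 3.1 shows that it cannot be dropped. It holds whenever the interiors of the $K_j$ relative to $\Theta$ cover $\Theta$. This includes the standard convention $K_j\subseteq\operatorname{int}K_{j+1}$ of [11].
- Condition (K) places no restriction on the model. By M2(d), the sets $K_j=\{g\ge g(\theta_0)/(j+1)\}$ always satisfy it.

### 2.2. Proof by Level Crossings

#### 2.2.1. Context and Motivation

Suppose that arbitrarily late steps take the likelihood from above a level $c$ to below it. In the limit, they produce an exact EM step that does not increase the likelihood, and such a step must land on a fixed point. We state this with a vanishing tolerance on both sides of $c$, so that it also covers sequences whose likelihood merely tends to $c$.

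#### 2.2.2. Proposition and Proof

**Proposition 2.** *Assume M1, M2 and the conditions on the approximation. Let $c>0$, and let $n_k\to\infty$ be integers such that*

$$\limsup_{k\to\infty} g(\eta_{n_k})\;\le\;c\;\le\;\liminf_{k\to\infty} g(\theta_{n_k}).\tag{4}$$

*Then a subsequence of $\{\eta_{n_k}\}_k$ converges to a point of $\mathcal L_c$.*

*Proof.* For large $k$, the point $\theta_{n_k}$ lies in the compact set $K:=\{g\ge c/2\}$. Passing to a subsequence, we may assume that $\theta_{n_k}\to\theta_*\in K$.

Fix a coordinate $u$. Take $w=1$ if (2) holds, and $w=p_\theta$ otherwise. By the Cauchy–Schwarz inequality,

$$\big|\tilde S_{n,u}(\theta)-\bar S_u(\theta)\big|^2\le\int S_u^2\,w\,d\mu\;\int\frac{(\tilde p_{\theta,n}-p_\theta)^2}{w}\,d\mu ,$$

and the right-hand side tends to $0$ uniformly in $\theta\in K$. Since $\bar S$ is continuous, $\tilde S_{n_k}(\theta_{n_k})\to\bar S(\theta_*)$. Since $\hat\theta$ is continuous, $\eta_{n_k}\to\eta_*:=T(\theta_*)$. Since $g$ is continuous, (4) gives

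$$g(\eta_*)\le c\le g(\theta_*).$$

By M1, $\ln p_\theta=L(S;\theta)-\ln g(\theta)$ is affine in $S$, so it is integrable against $p_{\theta_*}$ by M2(b). Integrating at $\theta=\theta_*$ and at $\theta=\eta_*$, and subtracting, gives the classical EM identity [1]:

$$\ln\frac{g(\eta_*)}{g(\theta_*)}=\Big[L(\bar S(\theta_*);\eta_*)-L(\bar S(\theta_*);\theta_*)\Big]+\int p_{\theta_*}\ln\frac{p_{\theta_*}}{p_{\eta_*}}\,d\mu .$$

The left-hand side is at most $0$. The bracket is non-negative by M2(c). The integral is a Kullback–Leibler divergence, so it is non-negative and vanishes only if $p_{\eta_*}=p_{\theta_*}$ almost everywhere. All three terms are therefore zero. It follows that $g(\eta_*)=c$ and $\bar S(\eta_*)=\bar S(\theta_*)$, whence $T(\eta_*)=T(\theta_*)=\eta_*$. ∎

#### 2.2.3. Proof of the Theorem

**Applying Proposition 2 below the initial likelihood: (i)(a).** Choose $c\in(0,g(\theta_0)]$ outside $g(\mathcal L)$. This is possible under M3(a), because a compact subset of $(0,\infty)$ stays away from $0$. It is possible under M3(a′), because by M2(d) only finitely many elements of $g(\mathcal L)$ exceed $g(\theta_0)/2$.

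The set $C:=\{g\ge c\}$ is compact and contains $\theta_0$. As $\mathcal L_c$ is empty, Proposition 2 shows that $g(\eta_n)<c\le g(\theta_n)$ for only finitely many $n$. Since $\theta_{n+1}\in\{\eta_n,\theta_0\}$, there is an $N$ such that

$$n\ge N\ \text{ and }\ \theta_n\in C\quad\Longrightarrow\quad \eta_n\in C\ \text{ and }\ \theta_{n+1}\in C .$$

If a rejection occurs at some step $n\ge N$, the sequence returns to $\theta_0\in C$, and by induction all later proposals lie in $C$. Otherwise, all proposals from step $N$ onwards lie in $K_{j_N}$. In both cases, adding finitely many points gives a compact subset of $\Theta$ that contains $\theta_0$ and every proposal, hence every iterate.

By (K), this compact set lies in some $K_J$. The counter cannot pass from $J$ to $J+1$, so $j_n\le J$ for all $n$. This is the only use of (K).

**Applying Proposition 2 between the lower and upper limits: (i)(b).** Since $j_n$ is bounded, $\eta_n=\theta_{n+1}$ for all large $n$. Put $a:=\liminf_n g(\theta_n)$ and $b:=\limsup_n g(\theta_n)$. The iterates stay in a compact subset of $\Theta$, so $0<a\le b<\infty$.

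Fix any $c\in[a,b]$. For each $k\ge1$, pick $m\ge k$ with $g(\theta_m)>c-1/k$, which is possible as $c\le b$. Let $n_k$ be the first $n\ge m$ with $g(\theta_{n+1})<c+1/k$, which exists as $c\ge a$. Either $n_k=m$ or, by minimality, $g(\theta_{n_k})\ge c+1/k$. In both cases,

$$g(\theta_{n_k})>c-1/k\qquad\text{and}\qquad g(\theta_{n_k+1})<c+1/k .$$

Thus (4) holds, and Proposition 2 provides a limit point of $\{\theta_n\}_n$ in $\mathcal L_c$. As $c$ was arbitrary,

$$[a,b]\subseteq g\big(\mathcal L\cap Cl(\{\theta_n\}_n)\big).\tag{5}$$

The interval $[a,b]$ therefore lies in one connected component of $g(\mathcal L)$. The distance from $g(\theta_n)$ to $[a,b]$ tends to $0$, which proves (i)(b).

**Applying Proposition 2 at the limit: (ii).** If the right-hand side of (5) has empty interior, then $a=b=:g^*$, so $g(\theta_n)\to g^*>0$. Now (4) holds with $c=g^*$ for *every* sequence $n_k\to\infty$. By Proposition 2, every subsequence of $\{\theta_{n+1}\}_n$ has a further subsequence converging to a point of $\mathcal L_{g^*}$. Hence $d(\theta_n,\mathcal L_{g^*})\to0$. ∎

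**Remark 2.** Conditions (2) and (3) were used only to ensure that, for each compact $K\subseteq\Theta$,

$$\|\tilde S_n(\theta_n)-\bar S(\theta_n)\|\,\mathbf 1_{\theta_n\in K}\longrightarrow0 .$$

The proof therefore covers the extension in [9, Remark 1], where $\tilde S_n\to\bar S$ uniformly on compact sets and no density is required. It also applies to any sample path of a random approximation on which this limit holds.

## 3. Results

The two examples below clarify the role of the hypotheses. In both, the E step is exact: $\tilde p_{\theta,n}=p_\theta$.

### 3.1. The Exhaustion Condition: Application to a Gaussian Model

Take $\Theta=\mathcal X=\mathcal S=\mathbb R$ and

$$\mu(dz)=\pi^{-1/2}e^{-z^2}dz,\qquad S(z)=z,\qquad L(s;\theta)=s\theta-\theta^2/2 .$$

Up to a constant factor, this is the model $z\sim\mathcal N(\theta,1)$, $x\mid z\sim\mathcal N(z,1)$, observed at $x=0$. The conditional law $p_\theta\,d\mu$ is $\mathcal N(\theta/2,1/2)$, and

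$$g(\theta)=e^{-\theta^2/4},\qquad \hat\theta(s)=s,\qquad T(\theta)=\theta/2,\qquad\mathcal L=\{0\}.$$

Conditions M1–3 and (3) hold. Now choose

$$\theta_0=1,\qquad K_j=[-j,0]\cup[2^{-j},j+1].$$

These compact sets increase, contain $\theta_0$ and cover $\mathbb R$, but none contains $[0,1]$.

While the counter equals $j$, the algorithm visits $1,1/2,\dots,2^{-j}$. It then rejects $2^{-j-1}$ and restarts. Hence $j_n\to\infty$. Moreover, $\theta_n=1$ and $g(\theta_n)=e^{-1/4}$ infinitely often, whereas $g(\mathcal L)=\{1\}$. Conclusions (i)(a), (i)(b) and (ii) all fail. No proof of the theorem can therefore rely on $\bigcup_jK_j=\Theta$ alone.

### 3.2. The Lyapunov Property: Application to a Non-Identifiable Model

The proof in [9] uses that $g$ is a Lyapunov function relative to $(T,\mathcal L)$, which requires $g\circ T>g$ outside $\mathcal L$. This is true when the M step has a unique maximiser, but it does not follow from M1–3.

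Add to the previous model a coordinate on which the likelihood does not depend: let $\theta=(t,v)\in\mathbb R\times[0,1]$, $L(s;\theta)=st-t^2/2$ and $\hat\theta(s)=(s,0)$. Conditions M1–3 and (3) still hold, with $T(t,v)=(t/2,0)$ and $\mathcal L=\{(0,0)\}$. The point $(0,1)$ is outside $\mathcal L$, yet $T$ leaves its likelihood unchanged.

The proof of Section 2.2 covers this model, because Proposition 2 shows that the *image* $T(\theta_*)$ is a fixed point and never needs $\theta_*$ to be one.

## 4. Discussion and Conclusions

We proved the convergence theorem of [9] without using any result of [7] or [9]. The separate stability and convergence propositions are replaced by three applications of Proposition 2. The uniform continuity estimate is no longer needed, since the limit is taken along a convergent subsequence. The strict Lyapunov property, with its positive gain on compact sets disjoint from $\mathcal L$, is replaced by the equality case of the EM identity. The statement on connected components reduces to the inclusion (5) of one explicit interval.

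The convergence results of [9] for the Riemann, tempered and tempered Riemann approximations are obtained there by checking (2) or (3). With truncation sets that satisfy (K), those verifications can be combined directly with the present proof.
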